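# On the impossibility of a jury theorem for calibrated predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rule that combines several predictors should at least never be worse than all of them. Peng, Garg and Kleinberg showed that, for calibrated binary predictors, a deterministic rule with this guarantee must essentially defer to one fixed predictor. Their proof uses strongly dependent predictors. They identified independence, as in Condorcet's jury theorem, as a way around the obstruction, and asked which restrictions on the joint distribution make collaboration possible.

We answer this question for conditional independence. For any number of predictors and classes, a rule that ever improves on conditionally i.i.d. predictors is at other times worse than all of them, unless it exploits tied forecasts or zero probabilities. With the same exceptions, a deterministic rule with the guarantee on independent predictors defers to a fixed one, and an anonymous rule defers to a uniformly random one. We also construct a rule, neither deterministic nor anonymous, that has the guarantee and sometimes beats the best predictor. Finally, for arbitrarily dependent predictors, we characterize the rules with the guarantee under every loss function.

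## I. Introduction

Many decisions rest on several predictions of the same event, made by people, by models, or by both. The classical argument for combining them is Condorcet's jury theorem: if jurors vote independently given the truth, and each is right with the same probability above one half under either truth, then their majority beats each of them.

In machine learning, the usual certificate of quality for a predictor is calibration. Peng, Garg and Kleinberg [1] call a strategy for combining calibrated agents *reliable* if it is never less accurate than the least accurate agent. They prove that, for binary labels, a reliable deterministic strategy follows one fixed agent whenever no agent is certain.

They attribute the contrast with Condorcet's theorem to the absence of independence in their model, and they ask which restrictions on the joint distribution enable collaboration. They also ask what happens with more classes and with other losses.

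In this paper we show that the obstruction largely survives independence. Calibration controls the label given the forecast, whereas Condorcet's hypothesis controls the vote given the label. Passing from one to the other requires the base rate, which the strategy does not know.

Two features of a strategy turn out to matter: whether it uses randomness, and whether it treats the agents symmetrically. Our results are listed below. The first three concern forecasts without ties or zero probabilities.

1. For conditionally i.i.d. agents and any number of classes, no strategy improves on a single agent without losing elsewhere. For two classes we bound the loss from below, uniformly in the number of agents.
2. For conditionally independent agents:
   - (a) a reliable deterministic strategy follows a fixed agent;
   - (b) a reliable anonymous strategy follows a uniformly random agent.
3. With enough independent agents and two classes, some reliable strategy that is neither deterministic nor anonymous does sometimes beat the best agent.
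4. For dependent agents, we characterize reliability under every loss, and show that no non-degenerate loss allows a strategy to always match the best agent.
5. For two classes, independence together with any upper bound below one on the base rate suffices for deterministic collaboration.

## II. Related works

The closest work is [1]. Its theorem assumes reliability on all joint distributions, and covers deterministic strategies, two classes and the 0–1 loss. Our Theorems 2 and 3 assume reliability only on independent distributions. The proof in [1] mixes distributions, which destroys independence, so a different argument is needed.

Aggregation with an unknown prior is studied by Prelec, Seung and McCoy [2] and by Arieli, Babichenko and Smorodinsky [3]. They show that even a very large conditionally i.i.d. crowd cannot identify the label from its forecasts. We borrow their observation that the law of a forecast under one label can also be its law under the other label in a different model. Their benchmark is the truth or an omniscient aggregator, which leaves open whether one can safely improve on a single agent. Our answer sums a risk inequality along an exponential family, in the spirit of Karlin's admissibility argument [4].

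Under adversarial dependence and known marginals, de Oliveira, Ishii and Lin [5] use duality to find optimal decision rules. Arieli et al. [6] give conditions under which following a random agent is worst-case optimal. Neyman and Roughgarden [7] study pools that beat a random agent on every label. Theorem 5 uses a duality argument like that of [5] to show that such label-by-label domination is necessary for reliability. Its first step treats the attainable values of several affine metrics as a polytope, as Pinzón et al. [8] do for accuracy and fairness.

Lastly, Nalisnick et al. [9] ask whether combining a human and a model preserves calibration. We ask whether it preserves accuracy.

## III. Preliminaries

There are $n\ge2$ agents and $k\ge2$ labels. Table I collects the notation.

| Symbol | Meaning |
|---|---|
| $P^i$, $Y$ | Forecast of agent $i$, and target label |
| $\mathrm{top}(p)$ | Most likely label under the forecast $p$ |
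| $C$, $\bar C$ | A strategy and its symmetrization |
| $R$ | The random dictator |
| $\mathrm{acc}_i$, $\mathrm{err}_i$ | Accuracy and error of agent $i$ |
| $m_y(\nu)$, $\nu^{[y]}$ | Weight of label $y$, and law of a forecast given $y$ |

*Table I. Notation.*

### Sources

A *forecast* is a probability vector $p$ on the labels. It is *positive* if all its coordinates are positive, and *regular* if it also has a unique most likely label $\mathrm{top}(p)$.

A *source* is a finitely supported law of $(P^1,\dots,P^n,Y)$ in which every agent is calibrated:
$$\Pr[Y=y\mid P^i=p]=p_y.$$
It is *independent* if the forecasts are independent given $Y$. It is *i.i.d.* if, in addition, they have the same conditional laws. A source, or a profile of $n$ forecasts, is *regular* if all its forecasts are.

For $k=2$ the labels are $0$ and $1$. We write $t=p_1/p_0$ for the odds of a forecast, $\pi_y=\Pr[Y=y]$, and $o=\pi_1/\pi_0$.

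### Strategies

A *strategy* $C$ outputs label $y$ with probability $C_y(p^1,\dots,p^n)$. It is *deterministic* if these probabilities lie in $\{0,1\}$. Its *symmetrization* $\bar C$ is its average over all orderings of the arguments, and it is *anonymous* if $C=\bar C$.

The *random dictator* is given on regular profiles by
$$R_y(p^1,\dots,p^n)=\tfrac1n\,\#\{i:\mathrm{top}(p^i)=y\}.$$

### Evaluation metrics

We set
$$\mathrm{acc}(C)=\mathbb E\,C_Y(P^1,\dots,P^n),\qquad \mathrm{acc}_i=1-\mathrm{err}_i=\mathbb E\max_yP^i_y .$$
By calibration, $\mathrm{acc}(R)$ is the average of the $\mathrm{acc}_i$. A strategy is *reliable* on a class of sources if $\mathrm{acc}(C)\ge\min_i\mathrm{acc}_i$ on each of them. Its *gain* on an i.i.d. source is $\mathrm{acc}(C)-\mathrm{acc}_1$.

For a finitely supported measure $\nu\ne0$ on positive forecasts, let $|\nu|$ be its total mass, and put
$$m_y(\nu)=\sum_pp_y\,\nu(p),\qquad \nu^{[y]}(p)=\frac{p_y\,\nu(p)}{m_y(\nu)}.$$

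**Lemma 1.** *Suppose $\nu_1,\dots,\nu_n$ have the same $m_y$ for each $y$. Draw $Y$ with probabilities proportional to the $m_y$, and then draw each $P^i$ independently from $\nu_i^{[Y]}$. This is an independent source in which $P^i$ has law $\nu_i/|\nu_i|$. Every independent source with positive forecasts has this form.*

*Proof.* We have $\Pr[P^i=p,Y=y]=p_y\nu_i(p)/|\nu_i|$, which gives calibration and the law of $P^i$. For the converse, let $\nu_i$ be the law of $P^i$. ∎

For $k=2$, the lemma lets us fix $o$ and give the odds of each agent, conditionally on $Y=0$, any finitely supported law on $(0,\infty)$ with mean $o$.

Given $C$ and a finitely supported law $\rho$ on regular forecasts, define
$$D_y(\rho)=\mathbb E_{\rho^{\otimes n}}[C_y-R_y].$$
Then $\sum_yD_y(\rho)=0$, and the gain $g(\nu)$ on the i.i.d. source given by $\nu$ satisfies
$$|\nu|\,g(\nu)=\sum_ym_y(\nu)\,D_y(\nu^{[y]}).\tag{1}$$

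**Lemma 2.** *If $D_y(\rho)=0$ for all laws $\rho$ on a finite set $F$, then $\bar C_y=R_y$ on $F^n$.*

*Proof.* $D_y$ is a homogeneous polynomial in the numbers $\rho(p)$. It vanishes on the simplex, so it is zero. Each coefficient is a positive multiple of $\bar C_y-R_y$ at the corresponding profile. ∎

## IV. The gain along a chain of sources

We begin with two classes. Every regular i.i.d. source belongs to a chain of sources along which gains must be repaid.

**Theorem 1.** *Let $k=2$. Consider an i.i.d. source with individual error $\varepsilon$, whose forecasts satisfy $0<a\le|\log t|\le b$. Suppose a strategy has gain $\gamma>0$ on it, and let $M=\lceil a^{-1}\log(2\varepsilon/\gamma)\rceil$. Then, on some i.i.d. source with the same set of forecasts, its gain is at most*
$$-\frac{\gamma\,e^{-bM}}{4M}.$$

The bound does not involve $n$, so a larger crowd does not make the loss vanish.

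*Proof.* Let $\nu$ be the law of $P^1$. For $j\in\mathbb Z$, define
$$\mu_j(p)=t^j\nu(p),\qquad Z_j=m_0(\mu_j),\qquad\rho_j=\mu_j^{[0]}.$$
Since $p_1=tp_0$, we have $m_1(\mu_j)=Z_{j+1}$ and $\mu_j^{[1]}=\rho_{j+1}$. Put $G_j=Z_jD_1(\rho_j)$. As $D_0=-D_1$, equation (1) becomes
$$|\mu_j|\,g(\mu_j)=G_{j+1}-G_j.\tag{2}$$

Since $0\le C_1\le1$, we have $-\rho(t>1)\le D_1(\rho)\le\rho(t<1)$. Therefore
$$-\sum_{t>1}p_0\,t^j\nu(p)\;\le\;G_j\;\le\;\sum_{t<1}p_1\,t^{j-1}\nu(p).\tag{3}$$
Now $\varepsilon=\sum_{t>1}p_0\nu(p)+\sum_{t<1}p_1\nu(p)$. Summing (2) and applying (3) at both ends gives
$$\sum_{j=-M}^M|\mu_j|\,g(\mu_j)=G_{M+1}-G_{-M}\le\varepsilon e^{-aM}\le\gamma/2.$$

Note that $M\ge1$, because $\gamma\le\varepsilon$. The term $j=0$ equals $\gamma$, so one of the other $2M$ terms is at most $-\gamma/(4M)$. Finally, $|\mu_j|\le e^{bM}$ for $|j|\le M$. ∎

**Corollary 1.** *Let $k=2$ and let $F$ be any set of regular forecasts. If $C$ is reliable on the i.i.d. sources with forecasts in $F$, then $\bar C=R$ on $F^n$.*

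*Proof.* By (2), $G_j$ is non-decreasing. By (3), its limit at $+\infty$ is at most $0$ and its limit at $-\infty$ is at least $0$. Hence $D_1(\rho_0)=0$. Every finitely supported law on $F$ occurs as $\rho_0$, so Lemma 2 applies. ∎

Extreme forecasts are thus not the cause. One may take all forecasts, and hence all base rates, between $0.49$ and $0.51$.

## V. Strong impossibility result

The conclusion extends to any number of classes.

**Theorem 2.** *For all $n,k\ge2$, a strategy is reliable on regular i.i.d. sources if and only if $\bar C=R$ on regular profiles. In particular:*

1. *A strategy with positive gain on one regular i.i.d. source has negative gain on another.*
2. *On regular profiles, the only anonymous reliable strategy is the random dictator.*

*Proof.* See Supplement A. We first show that no strategy can exploit a nearly certain forecast. We then add such forecasts to a source so as to remove all terms of (1) but one. ∎

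The next example shows the effect on familiar rules.

**Example 1.** Let $k=2$, and let each agent forecast $1/5$ (low) or $4/5$ (high) for label $1$. Each agent then has accuracy exactly $0.8$. For odd $n$, majority vote, averaging the forecasts and multiplying the odds all coincide. Here are two consecutive sources of the chain.

| $\pi_1$ | High, given $Y=0$ | High, given $Y=1$ | Majority, $n=3$ | Majority, $n\to\infty$ |
|---|---|---|---|---|
| $1/2$ | $1/5$ | $4/5$ | $0.896$ | $1$ |
| $13/17$ | $4/5$ | $64/65$ | $\approx0.789$ | $13/17\approx0.765$ |

The first row is Condorcet's setting. In the second, a large jury does no better than a constant classifier, although each juror does.

## VI. Probabilistic vs deterministic strategies

We now let the independent agents have different laws.

**Proposition 1.** *Let $C$ be reliable on regular independent sources. On any such source, the accuracy of $C$, averaged over the $n!$ orderings of the agents, equals the average of the $\mathrm{acc}_i$. If all agents are equally accurate, then $C$ has exactly their accuracy.*

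*Proof.* The average is $\mathrm{acc}(\bar C)$, which equals $\mathrm{acc}(R)$ by Theorem 2. If the $\mathrm{acc}_i$ are equal, reliability makes every term at least the average. All terms are therefore equal to it. ∎

### A. Deterministic strategies

Fix an agent $i$. Let $c_y(p;\rho)$ be the probability that $C$ outputs $y$ when agent $i$ reports $p$ and the other forecasts are drawn independently from $\rho$.

**Lemma 3.** *Let $C$ be reliable on regular independent sources, and let $\rho,\rho'$ be finitely supported laws on regular forecasts. Then $c_y(p;\rho)-c_y(p;\rho')$ is the same for all regular $p$.*

*Proof.* See Supplement B. We perturb agent $i$ while keeping the base rate and its accuracy fixed. By Proposition 1, this cannot change $\mathrm{acc}(C)$. ∎

**Theorem 3.** *For all $n,k\ge2$, if a deterministic strategy is reliable on regular independent sources, then there is an agent $i$ such that it outputs $\mathrm{top}(p^i)$ on every regular profile.*

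*Proof.* By Theorem 2, $C$ outputs $\mathrm{top}(q)$ on $(q,\dots,q)$ for every regular $q$.

Choose regular $p,q$ with $x=\mathrm{top}(p)\ne\mathrm{top}(q)$. Over the $n$ profiles in which one agent reports $p$ and the others report $q$, the average of $C_x$ is $1/n$. Since $C$ is deterministic, $C_x=1$ on one of them. Let $i$ be the agent reporting $p$ there, so that
$$c_x(p;\delta_q)-c_x(q;\delta_q)=1.$$

By Lemma 3, the same holds with any $\rho$ in place of $\delta_q$. Hence $c_x(p;\rho)=1$ for all $\rho$, and no $c_y(p;\rho)$ depends on $\rho$. By Lemma 3 again, $c_y(p';\rho)$ does not depend on $\rho$ for any regular $p'$.

Taking $\rho=\delta_{p'}$ shows that $c_{\mathrm{top}(p')}(p';\rho)=1$ for every $\rho$. Each regular profile of the other agents has positive probability under some $\rho$, and the claim follows. ∎

The restriction to regular forecasts matters. A certain forecast can always be followed. Independence also makes ties exploitable: for $k=2$, follow agent 1 unless it reports $1/2$, and in that case follow agent 2. Given the tie, the label is uniform, and agent 2 votes $1$ at least as often under $Y=1$ as under $Y=0$. So this strategy is never worse than agent 1.

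### B. Probabilistic strategies

By Theorems 2 and 3, a reliable strategy that is anonymous or deterministic never beats the best agent on a regular independent source. This fails when both properties are dropped.

**Theorem 4.** *Let $k=2$ and $n\ge800$. There is a strategy that is reliable on all independent sources, and strictly more accurate than every agent on some regular independent source.*

*Proof.* See Supplement C. When the agents have unequal accuracies, the random dictator is strictly better than the worst of them. We perturb it by a term whose cost never exceeds this margin. ∎

## VII. Dependent agents and other losses

Theorem 4 does require independence. We show this for all losses at once.

Describe a loss by a non-empty set $\Lambda\subseteq[0,\infty)^k$, with one vector of losses per action. Let $K$ be the closed convex hull of $\Lambda+[0,\infty)^k$, which contains the loss vectors of randomized actions. Put $H(p)=\inf_{v\in K}\langle v,p\rangle$. For positive $p$ the infimum is attained, and we call a minimizer a *Bayes vector* at $p$. This covers the squared and logarithmic losses, abstention and set-valued prediction.

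A strategy is now a map $L$ from positive profiles to $K$. Its risk is $\mathbb E\,L_Y(P^1,\dots,P^n)$, and $\mathrm{risk}_i=\mathbb E\,H(P^i)$.

**Theorem 5.** *Consider all sources with positive forecasts, with arbitrary dependence.*

1. *A strategy satisfies $\mathrm{risk}(L)\le\max_i\mathrm{risk}_i$ on all of them if and only if there are weights $w_i\ge0$ summing to one, and Bayes vectors $b_i(p)$ at each positive $p$, such that*
$$L(p^1,\dots,p^n)\le\sum_iw_i\,b_i(p^i)\quad\text{coordinatewise}.$$
2. *Unless $H$ is affine on positive forecasts, no strategy satisfies $\mathrm{risk}(L)\le\min_i\mathrm{risk}_i$ on all of them.*

*Proof.* See Supplement D. ∎

Part 2 answers the question of [1] on guaranteed complementarity under other losses. In the excluded case forecasts have no value, since every agent has the same risk as the base rate.

By Part 1, the only safe improvements are those that hold for every label, such as averaging under the squared loss. For the 0–1 loss, the inequality compares two probability vectors, so it is an equality. On regular profiles, a reliable strategy then follows agent $i$ with a fixed probability $w_i$.

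## VIII. Sufficiency condition

The chain of Section IV needs the base rate to range as widely as the forecasts. Any bound that the forecasts can exceed breaks it.

**Theorem 6.** *Let $k=2$ and $0<o_+<\infty$. There is a deterministic strategy that is at least as accurate as agent 1 on every independent source with $o\le o_+$. It is strictly more accurate than every agent on some regular i.i.d. source of this class.*

*Proof.* On a positive profile, independence gives the familiar product rule [10]: the posterior odds are $t_1\cdots t_n/o^{n-1}$. Output $1$ if the profile is positive and $t_1\cdots t_n>o_+^{n-1}$. Otherwise follow agent 1. Each departure from agent 1 is towards the strictly more likely label, which proves the first claim.

Take the i.i.d. source with $o=o_+$ and odds in $\{\frac12\min(1,o_+),\,T\}$. For large $T$, the strategy departs from agent 1 when that agent reports the low value and all others report $T$. This event has positive probability. ∎

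The symmetrization of this strategy is anonymous and reliable on the same class, and it has the same gain on i.i.d. sources.

## IX. Conclusion and future work

Independence and calibration do not yield a jury theorem. Table II records when a reliable strategy can beat every agent on a regular source.

| Strategies | Arbitrary dependence | Independence | Independence, bounded base rate |
|---|---|---|---|
| Deterministic | No ([1], Theorem 5) | No (Theorem 3) | Yes (Theorem 6) |
| Anonymous | No (Theorem 5) | No (Theorem 2) | Yes (Theorem 6) |
| Unrestricted | No (Theorem 5) | Yes for $n\ge800$ (Theorem 4) | Yes (Theorem 6) |

*Table II. Negative entries hold for all $k$. Positive entries are proved for $k=2$.*

We have not described all reliable probabilistic strategies on independent sources, and we have not optimized the number 800. Reliability on independent sources under other losses also remains open.

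## References

[1] K. Peng, N. Garg and J. Kleinberg. A no free lunch theorem for human-AI collaboration. AAAI, 2025. arXiv:2411.15230.

[2] D. Prelec, H. S. Seung and J. McCoy. A solution to the single-question crowd wisdom problem. *Nature*, 2017.

[3] I. Arieli, Y. Babichenko and R. Smorodinsky. Robust forecast aggregation. *PNAS*, 2018.

[4] S. Karlin. Admissibility for estimation with quadratic loss. *Annals of Mathematical Statistics*, 1958.

[5] H. de Oliveira, Y. Ishii and X. Lin. Robust merging of information. EC, 2021.

[6] I. Arieli, Y. Babichenko, I. Talgam-Cohen and K. Zabarnyi. A random dictator is all you need. *American Economic Journal: Microeconomics*, 2025.

[7] E. Neyman and T. Roughgarden. From proper scoring rules to max-min optimal forecast aggregation. *Operations Research*, 2023.

[8] C. Pinzón, C. Palamidessi, P. Piantanida and F. Valencia. On the impossibility of non-trivial accuracy under fairness constraints. arXiv, 2021.

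[9] E. Nalisnick, C. Zhang, S. Qian and Y. Wang. Human-AI teaming through the lens of calibration. arXiv:2606.10906, 2026.

[10] J. Kittler, M. Hatef, R. Duin and J. Matas. On combining classifiers. *IEEE TPAMI*, 1998.

## Supplementary Material

### A. Proof of Theorem 2

On i.i.d. sources, $C$ and $\bar C$ have the same accuracy. This proves sufficiency, and lets us assume for necessity that $C$ is anonymous. Reliability says that (1) is non-negative.

**Part 1. Constant profiles.** Taking $\nu=\delta_r$ gives $\sum_yr_yC_y(r,\dots,r)\ge\max_yr_y$. Hence $C=R$ on $(r,\dots,r)$ for every regular $r$.

**Part 2. Profiles with two values.** Fix a label $z$ and $\eta\in(0,1)$, and let
$$r=(1-\eta)e_z+\eta\,(1/k,\dots,1/k).$$
We claim that $C=R$ on $\{p,r\}^n$ for every regular $p\neq r$.

For $s>0$, put
$$\rho_s=\frac{s\delta_p+\delta_r}{1+s},\qquad G_y(s)=(1+s)D_y(\rho_s),\qquad\lambda_y=\frac{p_y}{r_y}.$$
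For $\nu=s\delta_p+\delta_r$ we have $m_y(\nu)=r_y(1+s\lambda_y)$ and $\nu^{[y]}=\rho_{s\lambda_y}$. So (1) gives
$$\Gamma(s):=\sum_yr_y\,G_y(s\lambda_y)\ge0.$$

The function $D_y(\rho_s)$ is a polynomial in $s/(1+s)$. By Part 1, this polynomial vanishes at $0$ and $1$. Thus $G_y(s)=O(\min\{s,1\})$, and for $\beta\in(0,1)$ the integral
$$I_y=\int_0^\infty G_y(s)\,s^{-\beta-1}\,ds$$
converges absolutely. A change of variables gives
$$0\le\int_0^\infty\Gamma(s)\,s^{-\beta-1}\,ds=\sum_y\theta_yI_y,\qquad\theta_y=p_y^\beta\,r_y^{1-\beta}.$$

Let $x=\mathrm{top}(p)$. If $x=z$, take any $\beta$. Otherwise choose $\beta$ so that $\theta_x=\theta_z$, which is possible because $r_z>r_x$ and $p_x>p_z$.

For $y\notin\{x,z\}$ we have $p_y<p_x$ and $r_y\le r_x$, so $\theta_y<\theta_x$. For these labels $R_y=0$ on $\{p,r\}^n$, so $G_y\ge0$. Since $\sum_yI_y=0$,
$$0\le\sum_y\theta_yI_y=\sum_{y\notin\{x,z\}}(\theta_y-\theta_x)I_y\le0.$$
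By continuity, $\Gamma\equiv0$, and $G_y\equiv0$ for $y\notin\{x,z\}$.

If $x=z$, then $G_z\equiv0$ too, because the $G_y$ sum to zero. Otherwise $G_z=-G_x$. Put $\varphi(s)=s^{-\beta}G_x(s)$. The identities $\Gamma\equiv0$ and $\theta_x=\theta_z$ give
$$\varphi(s\lambda_x)=\varphi(s\lambda_z)\quad\text{for all }s>0.$$
Here $\lambda_x/\lambda_z>1$, and $\varphi(s)\to0$ as $s\to\infty$. Hence $\varphi\equiv0$. In both cases all $G_y$ vanish, and Lemma 2 proves the claim.

**Part 3. Isolating one label.** Fix a label $y$ and a finitely supported law $\rho$ on regular forecasts. Put $\sigma(p)=\rho(p)/p_y$. For large $N$, let $r^{(z)}$ be the forecast of Part 2 with $\eta=N^{-2}$, and let
$$\nu=\sigma+N\sum_{z\ne y}\delta_{r^{(z)}}.$$
The implied constants below may depend on $n$, $k$ and $\rho$.

We have $m_y(\nu)=1+O(1/N)$, and $\nu^{[y]}$ is within $O(1/N)$ of $\rho$ in total variation. The term of label $y$ in (1) therefore tends to $D_y(\rho)$.

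For $z\ne y$, we have $m_z(\nu)=N+O(1)$, and $\nu^{[z]}$ gives mass $1-O(1/N)$ to $r^{(z)}$. With probability $1-O(N^{-2})$, at most one of $n$ draws differs from $r^{(z)}$. On that event $C=R$, by Parts 1 and 2. The term of label $z$ is therefore $O(1/N)$.

Letting $N\to\infty$ gives $D_y(\rho)\ge0$ for every $y$. These numbers sum to zero, so they all vanish. Lemma 2 completes the proof. ∎

### B. Proof of Lemma 3

**Part 1. Perturbing one agent.** Let $F$ be a finite set of regular forecasts that spans $\mathbb R^k$ and contains the supports of $\rho$ and $\rho'$. Let $\zeta\in\mathbb R^F$ satisfy
$$\sum_p\zeta(p)\,p=0,\qquad\sum_p\zeta(p)\max_yp_y=0.\tag{4}$$

Take any $\nu\in(0,\infty)^F$ and a small $\tau$. Give agent $i$ the measure $\nu+\tau\zeta$, and give the others $\nu$. By Lemma 1 and (4), this is an independent source whose agents share one accuracy, which does not depend on $\tau$. By Proposition 1, the quantity
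$$|\nu|\,\mathrm{acc}(C)=\sum_y\sum_pp_y\,\bigl(\nu(p)+\tau\zeta(p)\bigr)\,c_y(p;\nu^{[y]})$$
does not depend on $\tau$ either. Writing $A_y(\sigma)=\sum_p\zeta(p)\,p_y\,c_y(p;\sigma)$, we obtain
$$\sum_yA_y(\nu^{[y]})=0\quad\text{for all }\nu\in(0,\infty)^F.$$

**Part 2. Separating the labels.** Each $A_y(\nu^{[y]})$ is a homogeneous polynomial of degree $n-1$ in $\nu$, divided by $m_y(\nu)^{n-1}$. The linear forms $m_y$ are linearly independent, because $F$ spans $\mathbb R^k$. By Lemma 4 below, each $A_y(\nu^{[y]})$ is constant.

The law $\nu^{[y]}$ ranges over all laws with support $F$. By continuity, $A_y(\rho)=A_y(\rho')$. So the function
$$f_y(p)=p_y\bigl(c_y(p;\rho)-c_y(p;\rho')\bigr)$$
is orthogonal on $F$ to every solution of (4). It therefore agrees on $F$ with an element of
$$E=\mathrm{span}\{p_1,\dots,p_k,\ \max\nolimits_zp_z\}.$$

Choose $F$ so large that elements of the finite-dimensional space $E$ are determined by their values on $F$. Adding any further forecast to $F$ then shows that $f_y$ agrees with one element of $E$ on all regular forecasts.

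**Part 3. Removing the dependence on $p$.** On the region $\{\mathrm{top}(p)=x\}$, each $f_y$ is a linear form. Moreover $\sum_yf_y(p)/p_y=0$, since the $c_y$ sum to one. By homogeneity, this identity holds on the open cone over the region. Lemma 4 shows that $f_y(p)/p_y$ is constant there.

Elements of $E$ are continuous, and the uniform forecast lies in the closure of all $k$ regions. The $k$ constants are therefore equal. ∎

### C. Proof of Theorem 4

Put $h=200$ and $\delta=2^{-10}$, so that $4\delta\le1/h$. It suffices to treat $n=4h$. Further agents can be ignored by the strategy, and can report the base rate in Part 3. In this proof, an agent with odds $1$ votes $0$, which defines $R$ on all profiles.

**Part 1. The strategy.** For $x\in[0,1]^{2h}$, let $s(x)=\sum_i(\max_lx_l-x_i)$. Lemma 5 below provides two polynomials
$$Q_{10},Q_h:[0,1]^{2h}\to[-\delta,1]$$
that are affine in each coordinate and satisfy
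$$-3\delta s\le Q_{10}\le2s,\qquad-3\delta s\le Q_h\le(1/h+\delta)\,s.\tag{5}$$
In particular, they vanish on constant vectors. Define
$$U=Q_{10}\bigl((\min\{t_i,1\})_{i\le2h}\bigr),\qquad V=Q_h\bigl((\min\{1/t_i,1\})_{i>2h}\bigr),$$
$$C_1=R_1-\tfrac18UV.$$

We check that $0\le C_1\le1$. If all agents vote $1$, then $U=0$. If all vote $0$, then $V=0$. Otherwise $1/n\le R_1\le1-1/n$, and we argue as follows.

- Since $UV\ge-\delta\ge-1/n$, we have $C_1\le1$.
- If $V\le0$, then $UV\le\delta^2$, so $C_1\ge0$.
- If $V>0$, then the last $h$ agents vote $1$ by Lemma 5(b). So $R_1\ge1/4$ and $C_1\ge0$.

**Part 2. Reliability.** If $Y$ is constant, then $C$ is always right. Otherwise, calibration gives
$$\mathbb E[\min\{t_i,1\}\mid Y=0]=\frac{\mathrm{err}_i}{\pi_0},\qquad\mathbb E[\min\{1/t_i,1\}\mid Y=1]=\frac{\mathrm{err}_i}{\pi_1}.$$
Let $x=(\mathrm{err}_i/\pi_0)_{i\le2h}$ and $x'=(\mathrm{err}_i/\pi_1)_{i>2h}$. Let $u=\mathbb E[U\mid Y=1]$ and $v=\mathbb E[V\mid Y=0]$, both of which lie in $[-\delta,1]$.

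The agents are conditionally independent and the polynomials are affine in each coordinate. Hence
$$\mathrm{acc}(C)-\mathrm{acc}(R)=\tfrac18\bigl(\pi_0\,v\,Q_{10}(x)-\pi_1\,u\,Q_h(x')\bigr).\tag{6}$$
Considering both signs of each polynomial in (5), we get
$$v\,Q_{10}(x)\ge-3\delta\,s(x),\qquad u\,Q_h(x')\le(1/h+\delta)\,s(x').$$

Put $W=\sum_{i=1}^n(\max_l\mathrm{err}_l-\mathrm{err}_i)$. Both $\pi_0s(x)$ and $\pi_1s(x')$ are at most $W$, so
$$\mathrm{acc}(C)-\mathrm{acc}(R)\ge-\tfrac18(1/h+4\delta)\,W\ge-W/n.$$
Since $W/n=\mathrm{acc}(R)-\min_i\mathrm{acc}_i$, the strategy is reliable.

**Part 3. Beating the best agent.** Let $o$ be large, and split the agents into four consecutive blocks of size $h$. Given $Y=0$, their odds have the following laws, each with mean $o$.

- Blocks 1 and 4: always $o$.
- Block 2: $1/2$ with probability $1/5$, and $\frac54(o-\frac1{10})$ otherwise.
- Block 3: $1+1/o$ or $o^2$, with the probabilities that give mean $o$.

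This defines a regular independent source. Agents in block 2 have error $0.9\pi_0$. All others always vote $1$ and have error $\pi_0$. The best agent therefore exceeds $\mathrm{acc}(R)$ by $0.075\pi_0$.

The vector $x'$ is constant, so $Q_h(x')=0$. Also $x=(1,\dots,1,0.9,\dots,0.9)$, so $Q_{10}(x)\ge0.81$ by Lemma 5(c). As $o\to\infty$,
$$v\to Q_h(1,\dots,1,0,\dots,0)\ge1-\delta.$$
Hence $v\ge0.9$ for large $o$, and (6) exceeds $0.09\pi_0$. ∎

### D. Proof of Theorem 5

By calibration, $\mathbb E\,b_i(P^i)_Y=\mathrm{risk}_i$. This proves sufficiency in the first claim. We now prove necessity.

**Part 1. Weights.** Let $F$ be a finite set of positive forecasts. The sources with forecasts in $F$ form a polytope. Its image under the linear map $(\mathrm{risk}(L)-\mathrm{risk}_i)_{i\le n}$ is a polytope that misses the open positive orthant. By separation, some probability vector $w$ satisfies
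$$\mathrm{risk}(L)\le\sum_iw_i\,\mathrm{risk}_i\tag{7}$$
on these sources. The sets of such $w$ are compact, non-empty and decreasing in $F$. So one $w$ works for all $F$.

**Part 2. Duality.** For a measure on $F^n\times\{1,\dots,k\}$, calibration is the homogeneous linear system
$$\mathbb E\bigl[\mathbf 1\{P^i=q\}\,(e_Y-q)\bigr]=0\qquad(i\le n,\ q\in F).$$
By (7) and Farkas' lemma, there are vectors $g_i(q)\in\mathbb R^k$ such that
$$L_y(p^1,\dots,p^n)\le\sum_i\Bigl(w_iH(p^i)+g_i(p^i)_y-\langle g_i(p^i),p^i\rangle\Bigr).$$
Call the $i$-th summand $u_i(p^i)_y$. Then, on $F$,
$$L(p^1,\dots,p^n)\le\sum_iu_i(p^i),\qquad\langle u_i(p),p\rangle=w_iH(p).\tag{8}$$
Let agent $i$ report $p$ and all others report $q$, and take the inner product with $q$. Since $L$ takes values in $K$,
$$\langle u_i(p),q\rangle\ge w_iH(q).\tag{9}$$

**Part 3. Passing to all forecasts.** Each positive $p$ is a strictly positive combination of $k$ linearly independent positive forecasts. Once $F$ contains these and $p$, the relations (8) and (9) confine $u_i(p)$ to a compact set that does not depend on $F$. By Tychonoff's theorem, (8) and (9) have a solution on all positive forecasts simultaneously.

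If $w_i=0$, then $u_i(p)\ge0$ by (9), and so $u_i(p)=0$ by (8). In this case choose any Bayes vector as $b_i(p)$.

If $w_i>0$, put $b_i(p)=u_i(p)/w_i$. This vector lies in $K$. Otherwise a non-negative vector would strictly separate it from $K$. Since $K\subseteq[0,\infty)^k$, a slightly larger positive vector would do so too, contradicting (9). By (8), $b_i(p)$ is a Bayes vector, and the first claim follows.

**Part 4. Matching the best agent.** If $\mathrm{risk}(L)\le\min_i\mathrm{risk}_i$ always holds, then (7) holds with $w=e_1$ and with $w=e_2$. Parts 2 and 3 give $L\le b_1(p^1)$ and $L\le b_2(p^2)$. Both are equalities, because $L\in K$ and the forecasts are positive. So a single vector is Bayes at every positive forecast, and $H$ is affine there. ∎

### E. Lemmas

**Lemma 4.** *Let $\ell_1,\dots,\ell_k$ be linearly independent linear forms, and let $B_1,\dots,B_k$ be homogeneous polynomials of degree $d$, possibly zero. If $\sum_yB_y/\ell_y^d=0$ on a non-empty open set, then each $B_y/\ell_y^d$ is constant.*

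*Proof.* Clearing denominators gives a polynomial identity, by which $\ell_y^d$ divides $B_y\prod_{z\ne y}\ell_z^d$. By unique factorization, it divides $B_y$. Comparing degrees, the quotient is constant. ∎

For the last lemma, keep $h=200$ and $\delta=2^{-10}$, and let $j\in\{10,h\}$. Given $x\in[0,1]^{2h}$, draw independent bits with means $x_i$. Let $B_j(x)$ be the probability that the first $h$ bits are all $1$ and at least $j$ of the last $h$ bits are $0$. Let $\bar B_j(x)$ be the probability of the same event after a uniformly random permutation of the bits. Put $Q_j=B_j-\bar B_j$, which is affine in each coordinate.

**Lemma 5.**

- *(a) $Q_{10}$ and $Q_h$ take values in $[-\delta,1]$ and satisfy (5).*
- *(b) If $Q_h(x)>0$, then the last $h$ coordinates of $x$ are below $1$.*
- *(c) With both halves of length $h$, we have $Q_{10}(1,\dots,1,0.9,\dots,0.9)\ge0.81$ and $Q_h(1,\dots,1,0,\dots,0)\ge1-\delta$.*

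*Proof.* A random permutation sends $z$ given bits into the second half with probability at most $2^{-z}$. So, whatever the bits are, the event has probability at most $\delta$ after permutation. This gives the range of $Q_j$.

Write $s=s(x)$ and $\alpha=\max_ix_i$, and let $\boldsymbol\alpha=(\alpha,\dots,\alpha)$. By exchangeability, $B_j(\boldsymbol\alpha)=\bar B_j(\boldsymbol\alpha)\le\delta$. Changing one coordinate at a time gives
$$|B_j(x)-B_j(\boldsymbol\alpha)|\le s,\qquad|\bar B_j(x)-\bar B_j(\boldsymbol\alpha)|\le\delta s.$$
Hence $Q_j\le2s$.

For the lower bound, write $B_j(\boldsymbol\alpha)=\alpha^hT$, where $T$ is the probability of at least $j$ zeros in the second half. That probability can only grow when $\boldsymbol\alpha$ is replaced by $x$. Thus
$$B_j(x)\ge T\prod_{i\le h}x_i\ge B_j(\boldsymbol\alpha)-T\alpha^{h-1}s.$$
If $\alpha\ge1/2$, then $T\alpha^{h-1}\le2B_j(\boldsymbol\alpha)\le2\delta$. Otherwise $T\alpha^{h-1}\le2^{1-h}\le2\delta$. Hence $Q_j\ge-3\delta s$.

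For the sharper upper bound on $Q_h$, we may assume $\alpha>0$. Let $\alpha-\sigma$ be the mean of the last $h$ coordinates, so that $0\le\sigma\le\min\{\alpha,s/h\}$. By the AM–GM inequality,
$$B_h(x)\le\bigl(\alpha(1-\alpha+\sigma)\bigr)^h.$$
The right side is convex in $\sigma$. It equals $B_h(\boldsymbol\alpha)$ at $\sigma=0$ and $\alpha^h$ at $\sigma=\alpha$, so it is at most $B_h(\boldsymbol\alpha)+\sigma$. Hence $Q_h\le(1/h+\delta)s$, which completes (a).

For (b), $Q_h(x)>0$ forces $B_h(x)=\prod_{i\le h}x_i\prod_{i>h}(1-x_i)>0$.

For (c), at the first point the number of zeros has mean $20$ and variance $18$. Chebyshev's inequality gives $B_{10}\ge0.82$. At the second point, $B_h=1$. Subtracting $\bar B_j\le\delta$ gives both bounds. ∎
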